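\documentclass[aps,prx,nofootinbib,onecolumn,a4paper]{revtex4-2}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Property}{Property}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{The number of hidden neurons needed for memorisation\\ by restricted Boltzmann machines with Regularised Axons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A restricted Boltzmann machine whose weights are built from patterns can store any inversion-symmetric set of visible configurations as its only energy minima.
The known construction spends one hidden neuron on each configuration.
Here we determine how far this cost can be lowered.
Let the number $V$ of visible neurons be large, and allow $K\geq V^C$ patterns, where $C$ is an absolute constant.
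We prove that every non-empty set of $M$ configurations, however correlated, is stored without spurious minima by a machine with $O(M/\min(\log K,V))+V^C$ hidden neurons.
For $V^{C+1}\leq M\leq 2^{(1-\varepsilon)V}$, with $\varepsilon>0$ fixed, this is optimal up to a constant factor.
In that range, machines with arbitrary real weights need $\Theta(M/V)$ hidden neurons, which is a constant number of weights per stored configuration.
The result concerns storage: the patterns that build our weights are not themselves the minima, and no basin of attraction is guaranteed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
An energy-based memory should have a local minimum at each stored configuration and nowhere else.
A Hopfield network~\cite{hopfield} with $V$ neurons can stabilise only $O(V)$ arbitrary or random configurations~\cite{abu,gardner}, even before spurious minima are considered.
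Hidden neurons change the problem.
In a restricted Boltzmann machine (RBM), tying one hidden neuron to each visible neuron makes every visible configuration stable.
The whole difficulty is then to destabilise the configurations that are not in the data set.

Grzybowski \emph{et al.}~\cite{source} solved this problem for machines with Regularised Axons~\cite{rapid}, whose weights are Hebbian sums of $K$ binary patterns.
For any set $\Omega$ of $M$ visible configurations that is closed under inversion, they built a machine with $H=M$ hidden neurons and $K=M$ patterns whose local minima correspond exactly to $\Omega$.
They pointed out that one hidden neuron per configuration is only an upper bound, and expected savings to come from structure in the data and from depth.

In this work we show that neither is needed, and we find the true cost.
Let $H_*(V,M,K)$ be the least number of hidden neurons that suffices to store any set of $M$ configurations as the only strict local minima of an RBM with at most $K$ patterns.
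We prove that there is an absolute constant $C$ such that, for fixed $\varepsilon>0$ and large $V$,
\begin{equation}\label{eq:law}
H_*(V,M,K)=\Theta\!\left(\frac{M}{\min(\log K,\,V)}\right)
\qquad\text{if}\quad K\geq V^C\quad\text{and}\quad V^{C+1}\leq M\leq 2^{(1-\varepsilon)V}.
\end{equation}
The implied constants depend only on $\varepsilon$, and logarithms are in base two.
Each hidden neuron can therefore hold about $\log K$ configurations.
The gain saturates at about $V$ configurations per neuron, and removing the regularisation does not increase its order.

The lower bound in Eq.~\eqref{eq:law} is a counting argument of a standard kind.
Our main contribution is a construction that attains it for \emph{every} data set.
It keeps two features of the machine of Ref.~\cite{source}: stored configurations are fixed points, and the zero-temperature dynamics always ends in one of them.
It gives up two others: the patterns are no longer the minima, and we do not show that a single sweep restores an undetermined spin.

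Section~\ref{sec:prevwork} reviews earlier results and credits the ideas that we borrow.
Section~\ref{sec:prelim} fixes the notation and proves two lemmas.
The construction and both theorems are in Section~\ref{sec:proofs}.
We discuss their consequences and limits in Section~\ref{sec:discussion}, and conclude in Section~\ref{sec:summary}.

\section{Related work}\label{sec:prevwork}
The closest result is Theorem~1 of Ref.~\cite{source}, described above.
A cost of one hidden neuron per configuration also appears in the approximation of distributions~\cite{leroux} and in the simulation of spin systems by RBMs~\cite{reinhart1}.
For distributions, two configurations at Hamming distance one can share a neuron~\cite{montufaray}, and $O(2^V\log V/V)$ neurons always suffice~\cite{montufarrauh}; see Ref.~\cite{review} for a survey.
References~\cite{martens,reinhart2} study which targets have efficient representations.
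These works concern probabilities or low-energy sectors, rather than the complete set of local minima.

The visible configurations reproduced by a deterministic pass through an RBM were related to zonotopes and hyperplane arrangements in Ref.~\cite{morton}.
Two-layer networks can also have far more robust stable states than hidden neurons when these states are highly structured, for instance as words of an expander code~\cite{chaudhuri} or as combinations of basic memories~\cite{kafraj}.
In those constructions the states cannot be prescribed freely.
We know of no earlier RBM construction that stores every set of $M$ configurations, without spurious minima, using $o(M)$ hidden neurons.

Several of our tools have precedents.
Separating energy scales to make symmetric couplings act in one direction is a classical device~\cite{orponen}.
Families of parallel hidden units, combined with a cancelling term, were used in Ref.~\cite{martens} to represent symmetric functions.
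Storing values on the edges of an acyclic hash graph comes from perfect hashing~\cite{chm}, and is closely related to Bloomier filters~\cite{bloomier}.
The lower bound counts threshold functions~\cite{cover}, as is usual for feedforward networks~\cite{kane,baldi}.

Two further ingredients are needed, because an RBM has no second hidden layer in which to compute.
First, we use the visible neurons themselves as output gates.
Second, we construct a hash function that spreads an arbitrary data set evenly, and whose table costs one hidden neuron per entry, up to a polynomial overhead.

\section{Preliminaries and notation}\label{sec:prelim}
An RBM has visible spins $\bm v\in\{-1,1\}^V$, hidden spins $\bm h\in\{-1,1\}^H$ with $H\geq1$, and energy
\begin{equation}\label{eq:energy}
E(\bm v,\bm h)=-\sum_{j,\alpha}v_jW_{j,\alpha}h_\alpha-\sum_jb_jv_j-\sum_\alpha c_\alpha h_\alpha .
\end{equation}
It is \emph{regularised with $K$ patterns} if
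\begin{equation}\label{eq:ra}
W_{j,\alpha}=A\sum_{\eta=1}^K\xi^\eta_j\xi^\eta_\alpha,\qquad \bm\xi^\eta\in\{-1,1\}^{V+H},
\end{equation}
for some amplitude $A$.
As in Ref.~\cite{source}, the biases are unconstrained.

A configuration is a \emph{strict local minimum} if every single spin flip raises its energy.
A machine \emph{memorises} $\Omega\subseteq\{-1,1\}^V$ if the visible parts of its strict local minima are exactly the elements of $\Omega$.
The machine of Ref.~\cite{source} has this property.
A machine is \emph{non-degenerate} if no single flip ever leaves the energy unchanged.
It then has no plateaus, and all its local minima are strict.
A \emph{sweep} aligns the hidden spins with their local fields, and then does the same for the visible spins.

We first bound the number of sets that can be memorised.
\begin{lemma}\label{lem:count}
Let $V\geq3$. RBMs with at most $H$ hidden neurons memorise at most $2^{8V^2H}$ different sets.
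Those that are regularised with at most $K$ patterns memorise at most $2^{2VH\log(2K+1)+3V^2}$ different sets.
\end{lemma}
\begin{proof}
By adding disconnected hidden neurons with non-zero bias, we may assume that there are exactly $H$.
Open half-spaces cut out at most $2\sum_{i=0}^D\binom{N-1}{i}\leq2N^D$ subsets of any $N$ points in $\mathbb R^D$~\cite{cover}.
Affine functions therefore have at most $4N^{2D}$ sign vectors in $\{-,0,+\}^N$ on those points.

The signs of the hidden fields on all $2^V$ visible configurations can thus be chosen in at most $(4\cdot2^{2V^2})^H$ ways.
They leave at most one candidate for a strict local minimum for each $\bm v$.
The signs of the visible fields on these candidates can be chosen in at most $(4\cdot2^{2VH})^V$ ways, and they determine the memorised set.
This gives the first bound.

For a regularised machine, rescale the energy so that the weights are integers in $[-K,K]$.
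There are $(2K+1)^{VH}$ such matrices.
A hidden bias matters only through its position relative to the integers in $[-VK,VK]$, which leaves $4VK+3\leq(2K+1)^V$ choices.
A visible bias is then compared with at most $2^V$ numbers, which leaves at most $2^{V+2}$ choices.
Multiplying gives the second bound.
\end{proof}

The second lemma says that random projections of any subset of the cube have locally flat histograms.
For $n:\Z\to\mathbb R$, let $n^{[\ell]}$ be the function obtained by averaging $n$ over each interval $[k\ell,(k+1)\ell)$, with $k\in\Z$.
\begin{lemma}\label{lem:flat}
Let $X\subseteq\{0,1\}^V$ have $m$ elements.
Let $\bm u\in\Z^V$ have independent random coordinates with $|\Pr(u_i=t+1)-\Pr(u_i=t)|\leq\delta$ for all $i$ and $t$.
Put $n(t)=|\{\bm x\in X:\bm u\cdot\bm x=t\}|$.
If $\ell_1$ divides $\ell_2$, then
\begin{equation}
\Ex\,\bigl\|n^{[\ell_1]}-n^{[\ell_2]}\bigr\|_2^2\leq \frac m{\ell_1}+m^2\ell_2\,\delta .
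\end{equation}
\end{lemma}
\begin{proof}
The difference $\Pi$ of the two averaging operators is an orthogonal projection.
The squared norm therefore equals $\sum_{\bm x,\bm x'\in X}\Pi(\bm u\cdot\bm x,\bm u\cdot\bm x')$.
Each diagonal term is at most $1/\ell_1$.
If $\bm x\neq\bm x'$, we may assume by symmetry that $x_i=0$ and $x'_i=1$ for some $i$.
Condition on all coordinates of $\bm u$ except $u_i$, which fixes $\bm u\cdot\bm x$.
The conditional expectation of the term is the difference between two averages of the mass function of $\bm u\cdot\bm x'$, both taken inside one interval of length $\ell_2$.
It is therefore at most $\ell_2\delta$.
\end{proof}

\section{Construction and proofs}\label{sec:proofs}
We pass to bits $x_j=(1+\gamma_jv_j)/2$, where the signs $\gamma_j\in\{-1,1\}$ will be chosen at the end.
In our machine, bits equal to $0$ are held firmly in place, except in one subcube, while bits equal to $1$ carry out tests.
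A configuration is stable when it passes all of them.
Properties~\ref{prop:table} and~\ref{prop:hash} provide look-up tables for the tests.
Property~\ref{prop:accept} uses the tables to recognise a given set, and Property~\ref{prop:gate} lets us divide a large data set among subcubes, which keeps the weights small.
Throughout, $V$ is sufficiently large and the constants hidden in $O(\cdot)$ are absolute.

A \emph{unit} is a pair $(\bm w,\theta)$ with $\bm w\in\Z^V$ and $\theta\in\Z+\frac12$.
It is \emph{on} at $\bm x\in\{0,1\}^V$ if $\bm w\cdot\bm x>\theta$.
A \emph{module} is a list of units together with a bias $\bm b\in\Z^V$, and its \emph{field} is
\begin{equation}
\bm g(\bm x)=\bm b+\sum_{\alpha\text{ on at }\bm x}\bm w_\alpha .
\end{equation}
This is the field on the visible layer once the hidden layer has aligned with $\bm x$.
The \emph{size} $R$ of a module is its number of units.
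Its \emph{height} $L\geq1$ is an integer bound on the absolute values of the entries of $\bm b$ and of the $\bm w_\alpha$, so that $|g_j|\leq(R+1)L$.
Modules are added by joining their lists and adding their biases, and this adds their fields.

A module \emph{realises} a map $\bm f:\{0,1\}^V\to\Z^V$ if $g_j(\bm x)=f_j(\bm x)$ \emph{whenever $x_j=1$}.
It \emph{accepts} $\bm x$ if $g_j(\bm x)\geq0$ whenever $x_j=1$.
We write $\bm e_i$ for the standard basis vectors and $\bm 1$ for the all-ones vector.

Our basic module is the \emph{staircase}.
Take $\bm\sigma\in\Z^V$, integers $t_0\leq t_1$, and a table $\bm T:\{t_0,\dots,t_1\}\to\Z^V$ with entries bounded by $L$.
Put $\Lambda=4VL+1$, and use zero bias and the units
\begin{equation}
\bm w_t=\Lambda\bm\sigma+\bm T(t)-\bm T(t-1),\qquad\theta_t=\Lambda\bigl(t-\tfrac12\bigr),\qquad t_0<t\leq t_1 .
\end{equation}
Since $|(\bm T(t)-\bm T(t-1))\cdot\bm x|<\Lambda/2$, unit $t$ is on exactly when $\bm\sigma\cdot\bm x\geq t$.
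If $\bar t$ is the point of $[t_0,t_1]$ closest to $\bm\sigma\cdot\bm x$, the field telescopes to
\begin{equation}\label{eq:stair}
\bm g(\bm x)=\bm T(\bar t\,)-\bm T(t_0)+\Lambda(\bar t-t_0)\,\bm\sigma .
\end{equation}

\begin{Property}\label{prop:table}
Let $\bm\sigma\in\Z^V$. Suppose that, on each level set of $\bm\sigma\cdot\bm x$, the map $\bm f$ agrees with an affine map with integer coefficients bounded by $L$.
Then $\bm f$ is realised by a module of size $(V+\|\bm\sigma\|_1)^{O(1)}$ and height $L(V+\|\bm\sigma\|_1)^{O(1)}$.
\end{Property}
\begin{proof}
Suppose first that $\bm f(\bm x)=\bm J\bm x+\bm f_0$ everywhere.
Put $\kappa=2VL+1$, and take the $V$ units $(\kappa\bm e_i+\bm J\bm e_i,\kappa/2)$ and the bias $\bm f_0-\kappa\bm1$.
Unit $i$ is on exactly when $x_i=1$.
The field is therefore $\bm f(\bm x)+\kappa(\bm x-\bm1)$, whose $j$-th entry is $f_j(\bm x)$ when $x_j=1$.

Suppose next that $\bm f(\bm x)=\bm T(\bm\sigma\cdot\bm x)$.
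Take a staircase over the whole range of $\bm\sigma\cdot\bm x$, which needs $\|\bm\sigma\|_1$ units.
By Eq.~\eqref{eq:stair} its field differs from $\bm f$ by an affine map, which we cancel using the first case.

In general, $\bm f(\bm x)=\bm T_0(\bm\sigma\cdot\bm x)+\sum_ix_i\bm T_i(\bm\sigma\cdot\bm x)$.
The $i$-th term of the sum is a function of $(2\bm\sigma+\bm e_i)\cdot\bm x$, so the second case applies to each of the $V+1$ terms.
\end{proof}

In particular, any function of $O(\log V)$ bits is realised with $V^{O(1)}$ units, by taking powers of two as the entries of $\bm\sigma$.

A staircase stores $V$ numbers per unit.
However, the data may crowd on a few of its steps and leave the others almost empty.
We remedy this by adapting the resolution to the local density of the data.

\begin{Property}\label{prop:hash}
Let $X\subseteq\{0,1\}^V$ have $m$ elements, and let $1\leq s\leq V$.
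There is a random labelling $\bm x\mapsto a(\bm x)$, defined on the cube except at some configurations called \emph{marginal}, with the following features.
\begin{enumerate}
\item[(i)] There are at most $12m/s+2V^7$ labels. Whether $\bm x$ is marginal depends only on $\bm u\cdot\bm x$, for an integer vector with $\|\bm u\|_1\leq2V^7$.
\item[(ii)] The expected number of $\bm x\in X$ that are marginal, or whose label is carried by more than $s$ elements of $X$, is at most $18m/s+8V^{13}$.
\item[(iii)] Two distinct configurations receive the same label with probability at most $2V^{-6}$.
\item[(iv)] For every outcome and every table $\bm T$ of integer vectors with entries bounded by $L$, a module of size $O(m/s)+V^{O(1)}$ and height $L(m+V)^{O(1)}$ realises a map equal to $\bm T(a(\bm x))$ at all non-marginal $\bm x$.
\end{enumerate}
\end{Property}
\begin{proof}
Put $\ell=V^2$ and $Q=V^6$.
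Let $\mu_q$ be the law of the sum of two independent uniform elements of $\{0,\dots,q-1\}$.
Its mass function is at most $1/q$, and changes by at most $1/q^2$ between consecutive integers.
Draw the coordinates of $\bm u$ from $\mu_Q$ and, for $q=1,2,4,\dots,2^V$, those of $\bm\zeta^{(q)}$ from $\mu_q$, all independently.
Set
\begin{equation}
\bm u^{(q)}=q\bm u+\bm\zeta^{(q)},\qquad\text{so that}\qquad q\,\bm u\cdot\bm x\leq\bm u^{(q)}\cdot\bm x\leq q(\bm u\cdot\bm x+2V).
\label{eq:refine}
\end{equation}
The mass function of $u^{(q)}_i$ is the moving average, over $q$ consecutive integers, of $t\mapsto\mu_Q(\lfloor t/q\rfloor)/q$.
It is therefore at most $1/(qQ)$, and changes by at most $1/(qQ)^2$ between consecutive integers.

Cover the range of $\bm u\cdot\bm x$ by the \emph{windows} $I_k=[k\ell,(k+1)\ell)$, with $0\leq k<2V^5$.
Call $\bm x$ marginal if $\bm u\cdot\bm x$ is one of the last $2V$ integers of its window.
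By Eq.~\eqref{eq:refine}, a non-marginal $\bm x$ with $\bm u\cdot\bm x\in I_k$ has $\bm u^{(q)}\cdot\bm x\in qI_k$ for every $q$.
Let $m_k$ count the $\bm x\in X$ with $\bm u\cdot\bm x\in I_k$, and put $m_{-1}=0$.
Let $q_k\geq1$ be the least power of two such that
\begin{equation}\label{eq:qk}
q_k\geq\frac{2(m_k+m_{k-1})}{s\ell}\qquad\text{and}\qquad q_k\geq\frac m{V^8}.
\end{equation}
Note that $q_k\leq2^V$.
A non-marginal $\bm x$ in window $k$ receives the label $a(\bm x)=(k,\bm u^{(q_k)}\cdot\bm x)$.

The number of labels is at most $\sum_kq_k\ell\leq 2V^7+8m/s+4m/V$, which proves (i).
Equal labels require $\bm u^{(q)}\cdot(\bm x-\bm x')=0$ for some $q$.
This has probability at most $\sum_q1/(qQ)\leq2/Q$, which proves (iii).

For (ii), note that $\bm0$ is not marginal, and that $\bm u\cdot\bm x$ is uniform modulo $\ell$ for $\bm x\neq\bm0$, because $\ell$ divides $Q$.
The expected number of marginal elements is thus at most $2m/V$.
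To bound the crowded labels we apply Lemma~\ref{lem:flat} twice.
First, let $N_q$ be the histogram of $\bm u^{(q)}\cdot\bm x$ over all of $X$.
For each fixed $q\geq m/V^8$,
\begin{equation}\label{eq:coarse}
\Ex\,\bigl\|N_q^{[\ell]}-N_q^{[q\ell]}\bigr\|_2^2\leq\frac m\ell+\frac{m^2\ell}{qQ^2}\leq\frac{2m}{V^2}.
\end{equation}
The sum of these bounds over $q$ is at most $m$.
Second, condition on $\bm u$, which fixes the marginal elements and every $q_k$.
Let $n_k$ be the histogram of $\bm u^{(q_k)}\cdot\bm x$ over the non-marginal elements of $X$ in window $k$.
Using only the randomness of $\bm\zeta^{(q_k)}$, and then Eq.~\eqref{eq:qk}, we get
\begin{equation}\label{eq:fine}
\Ex\Bigl[\bigl\|n_k-n_k^{[\ell]}\bigr\|_2^2\Bigm|\bm u\Bigr]\leq m_k+\frac{m_k^2\ell}{q_k^2}\leq m_k+\frac{V^8}4.
\end{equation}
The sum of these bounds over $k$ is at most $m+V^{13}$.

Now fix $k$, write $q=q_k$, and take an integer $t\in qI_k$.
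Equations~\eqref{eq:refine} and~\eqref{eq:qk} give $N_q^{[q\ell]}(t)\leq(m_k+m_{k-1})/(q\ell)\leq s/2$.
Since $n_k\leq N_q$, it follows that
\begin{equation}
n_k(t)\leq\frac s2+\Delta_1+\Delta_2,\qquad
\Delta_1=\bigl|N_q^{[\ell]}(t)-N_q^{[q\ell]}(t)\bigr|,\quad
\Delta_2=\bigl|n_k(t)-n_k^{[\ell]}(t)\bigr| .
\end{equation}
If $n_k(t)>s$, then $n_k(t)\leq2(\Delta_1+\Delta_2)$, and hence $n_k(t)\leq n_k(t)^2/s\leq8(\Delta_1^2+\Delta_2^2)/s$.
Distinct labels $(k,t)$ give distinct pairs $(q_k,t)$.
Summing over labels and using Eqs.~\eqref{eq:coarse} and~\eqref{eq:fine}, the expected number of elements with a crowded label is at most $8(2m+V^{13})/s$.
This proves (ii).

For (iv), take one staircase per window, with $\bm\sigma=\bm u^{(q_k)}$, $t_0=q_kk\ell-1$ and $t_1=q_k(k+1)\ell-1$.
Its table is $\bm0$ at $t_0$ and $\bm T(k,t)$ for $t>t_0$, with unused labels assigned $\bm0$.
Together these staircases have $\sum_kq_k\ell$ units.
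Let $\bm x$ be non-marginal and lie in window $k$.
All units of earlier windows are on, and all units of later windows are off.
By Eq.~\eqref{eq:stair}, the total field is $\bm T(a(\bm x))$ plus an affine map that depends only on $k$.
Its coefficients are bounded by $L(m+V)^{O(1)}$, since $q_k\leq2m+1$.
We cancel it by Property~\ref{prop:table} with $\bm\sigma=\bm u$.
\end{proof}

Testing an equality takes two inequalities, and hence two bits equal to $1$.
We arrange the coordinates in $\lfloor V/2\rfloor$ disjoint, ordered \emph{pairs}, and call a pair \emph{live} at $\bm x$ if both of its bits are $1$.
Put $\lambda=\lceil64\ln V\rceil$.
We call $\bm x$ \emph{balanced} if every run of $\lambda$ consecutive pairs contains at least $\lambda/8$ live ones.

\begin{Property}\label{prop:accept}
Let $d$ be an integer with $1\leq d\leq V/400$.
Let $X\subseteq\{0,1\}^V$ have $m$ elements, of which $m'$ are not balanced.
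There is a module of size $m'+O(md/V)+V^{O(1)}$ and height $2^{33V/d}(m+V)^{O(1)}$ that accepts a configuration $\bm x\neq\bm0$ if and only if $\bm x\in X$.
\end{Property}
\begin{proof}
\emph{Step 1: assigning configurations to blocks.}
Put $\nu=\lceil\lambda/d\rceil$.
Form as many disjoint \emph{groups} of $\nu d$ consecutive pairs as possible, and split each group into $\nu$ \emph{blocks} of $d$ pairs.
The number $B$ of blocks satisfies $V/(5d)\leq B\leq V$.
Put $s=B/64$, so that $1\leq s\leq V$ and $1/s=O(d/V)$.

A block is \emph{usable} at $\bm x$ if it has at least $d/32$ live pairs.
If $\bm x$ is balanced, each group has at least $\lfloor\nu d/\lambda\rfloor\lambda/8\geq\nu d/16$ live pairs.
Its unusable blocks contain at most $\nu d/32$ of them, so it has at least $\nu/32$ usable blocks.

Draw $\bm z$ uniformly from $\{0,\dots,V^2-1\}^V$, and call $y(\bm x)=\bm z\cdot\bm x$ the \emph{key} of $\bm x$.
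Distinct configurations have the same key with probability at most $V^{-2}$.
Independently for each possible key, choose a uniformly random group and a uniformly random order of its blocks.
Let $\beta(\bm x)$ be the first usable block in the order attached to $y(\bm x)$, or the first block if none is usable.
Given $\bm z$, configurations with distinct keys receive independent blocks.
Moreover, a balanced configuration receives any given block with probability at most $32/B=1/(2s)$.

\emph{Step 2: one forest per block.}
Draw two labellings $a$ and $a'$ from Property~\ref{prop:hash}, independently of each other and of Step~1.
Discard the elements of $X$ that are not balanced, and those counted in (ii) for either labelling.
Among the rest, discard those that share both labels with another element.
By (iii), the expected number of these is at most $2msV^{-6}$.
Regard each remaining $\bm x$ as an edge between $a(\bm x)$ and $a'(\bm x)$.
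This defines a simple bipartite graph of maximum degree at most $s$, whose two sides are the two sets of labels.

We consider two kinds of obstruction in this graph.
The first is a path with edges $\bm x_1,\dots,\bm x_r$, $r\geq2$, in which $\bm x_1,\dots,\bm x_{r-1}$ have distinct keys and a common block, and $y(\bm x_r)=y(\bm x_1)$.
The second is a cycle whose edges have distinct keys and a common block.
There are at most $2ms^{r-1}$ paths with $r$ edges.
There are at most $ms^{r-2}$ cycles with $r$ edges, because in a simple graph the last edge is determined by the others.
The expected number of obstructions is therefore at most
\begin{equation}
\sum_{r\geq2}\frac{2ms^{r-1}}{V^2(2s)^{r-2}}+\sum_{r\geq4}\frac{ms^{r-2}}{(2s)^{r-1}}
=\frac{4ms}{V^2}+\frac m{4s}=O\Bigl(\frac ms\Bigr).
\end{equation}
Discard one edge from each obstruction.
Fix an outcome of the random choices for which at most $m'+O(m/s)+V^{O(1)}$ elements have been discarded in total, and let $X_0$ be the set that remains.

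For a block $\beta$, let $G_\beta$ be the graph on all labels whose edges are the $\bm x\in X_0$ with $\beta(\bm x)=\beta$.
The keys along any path of $G_\beta$ are distinct, since a shortest subpath with a repeated key would be an obstruction.
Any two edges of a cycle lie on a common path, so a cycle in $G_\beta$ would have distinct keys and would also be an obstruction.
Thus $G_\beta$ is a forest.

\emph{Step 3: an equation that identifies the edges.}
Define the integer vector $\bm\phi(\bm x)=(\bm x,\bm e_{y(\bm x)},0)$, whose middle part has one coordinate per possible key.
Number the components of $G_\beta$, including isolated vertices, and choose a root in each.
Assign the vector $\bm\psi_\beta=(\bm0,\bm0,i)$ to the root of component $i$.
Since $G_\beta$ is a forest, $\bm\psi_\beta$ extends to all labels in such a way that
\begin{equation}\label{eq:D}
\bm D_\beta(\bm x)=\bm\phi(\bm x)-\bm\psi_\beta(a(\bm x))+\bm\psi_\beta(a'(\bm x))
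\end{equation}
vanishes on every edge of $G_\beta$.
The entries of $\bm\psi_\beta$ are bounded by $(m+V)^{O(1)}$.

Call $\bm x$ \emph{ordinary} if it is balanced and is marginal for neither labelling.
We claim that an ordinary $\bm x$ with $\bm D_\beta(\bm x)=\bm0$ is an edge of $G_\beta$.
Indeed, the last coordinate shows that $a(\bm x)$ and $a'(\bm x)$ lie in the same component.
The path joining them has an odd number $r$ of edges, and summing along it gives
\begin{equation}
\bm\phi(\bm x)=\bm\phi(\bm x_1)-\bm\phi(\bm x_2)+\dots+\bm\phi(\bm x_r).
\end{equation}
The keys on the path are distinct, so the middle part of the right-hand side has $r$ non-zero entries.
That of the left-hand side has one.
Hence $r=1$ and $\bm x=\bm x_1$.

\emph{Step 4: the tests.}
Put $p=\lceil33V/d\rceil$.
For each pair $\pi$ in a block $\beta$, independently draw a vector $\bm\omega_\pi$ with independent uniform entries in $\{0,\dots,2^p-1\}$, and put $F_\pi(\bm x)=\bm\omega_\pi\cdot\bm D_\beta(\bm x)$.
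Let $\bm x\notin X_0$ be ordinary.
By Step~3, each $F_\pi(\bm x)$ vanishes with probability at most $2^{-p}$.
The probability that it vanishes for all live pairs of the usable block $\beta(\bm x)$ is at most $2^{-pd/32}<2^{-V}$.
We can therefore fix the $\bm\omega_\pi$ so that this happens for no ordinary $\bm x\notin X_0$.

Let the integer $\Gamma\leq 2^p(m+V)^{O(1)}$ bound all the $|F_\pi|$.
For a pair $\pi=(j,j')$ in block $\beta$, set
\begin{equation}\label{eq:tests}
f_j(\bm x)=F_\pi(\bm x)+\Gamma\,[\beta(\bm x)\neq\beta],\qquad
f_{j'}(\bm x)=-F_\pi(\bm x)+\Gamma\,[\beta(\bm x)\neq\beta],
\end{equation}
where the bracket is $1$ if the condition holds and $0$ otherwise.
Set $f_j=0$ on coordinates outside the blocks.
If $\bm x\in X_0$, all entries of $\bm f(\bm x)$ are non-negative.
If $\bm x\notin X_0$ is ordinary, some live pair of $\beta(\bm x)$ has $F_\pi(\bm x)\neq0$, so $f_j(\bm x)<0$ for some $j$ with $x_j=1$.

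To realise $\bm f$ on ordinary configurations, split it according to Eq.~\eqref{eq:D}.
The terms in $\bm\psi_\beta$, collected over all coordinates, form one table indexed by $a$ and one indexed by $a'$.
Property~\ref{prop:hash}(iv) realises both.
The terms in $\bm\phi$ are affine on each level set of the key.
The brackets belonging to one group depend only on the key if $\nu=1$.
If $\nu>1$, they also depend on the $2\nu d<4\lambda$ bits of that group.
The key and these bits can be read from the single form $2^{4\lambda}y(\bm x)+\sum_{i=0}^{2\nu d-1}2^ix_{j_i}$, where the $j_i$ are the coordinates of the group.
This form has norm $V^{O(1)}$.
Property~\ref{prop:table} therefore realises all the remaining terms with $V^{O(1)}$ units.

\emph{Step 5: the remaining configurations.}
Let $\Gamma'$ exceed by one the largest absolute value of the field built so far.
Add the term $-\Gamma'\bm1$ once for each run of $\lambda$ pairs with fewer than $\lambda/8$ live ones, and once for each labelling in which $\bm x$ is marginal.
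By Property~\ref{prop:table}, this takes $V^{O(1)}$ units.
The module now accepts $\bm x\neq\bm0$ exactly when $\bm x\in X_0$.

Finally, let $\Gamma''$ exceed by one the largest absolute value of the new field.
For each $\bm x\in X\setminus X_0$, add the unit $(\Gamma''(2\bm x-\bm1),\Gamma''\|\bm x\|_1-\frac12)$.
It is on only at $\bm x$, and makes the module accept $\bm x$.
The total size is $m'+O(m/s)+V^{O(1)}$.
The height is $2^p$ times a bounded number of factors $(m+V)^{O(1)}$.
\end{proof}

\begin{Property}\label{prop:gate}
Suppose that a module of size $R$ and height $L$ has field $\bm g$, and let $\tau$ be a subcube.
The map equal to $2\bm g$ on $\tau$ and to $\bm0$ elsewhere is realised by a module of size $2R+V^{O(1)}$ and height $L(R+V)^{O(1)}$.
\end{Property}
\begin{proof}
There are $\bm\sigma\in\{-1,0,1\}^V$ and $t\in\Z$ such that $\bm\sigma\cdot\bm x=t$ on $\tau$ and $\bm\sigma\cdot\bm x\leq t-1$ elsewhere.
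Without changing the field, we may assume that all thresholds satisfy $|\theta|\leq VL+\frac12$.
Put $\Lambda=2VL+1$, drop the bias, and replace each unit $(\bm w,\theta)$ by the two units $(\Lambda\bm\sigma+\bm w,\Lambda t+\theta)$ and $(\Lambda\bm\sigma-\bm w,\Lambda t-\theta)$.
Outside $\tau$ both are off.
On $\tau$ exactly one is on, namely the first if the original unit is on and the second otherwise.
The new field is thus $\bm0$ outside $\tau$ and $2\bm g(\bm x)-2\bm b-\sum_\alpha\bm w_\alpha+R\Lambda\bm\sigma$ on $\tau$.
Its difference from the desired map is a function of $\bm\sigma\cdot\bm x$, which we cancel by Property~\ref{prop:table}.
\end{proof}

We can now assemble the machine.
\begin{theorem}\label{thm:upper}
There are absolute constants $C$ and $V_0$ such that the following holds for $V\geq V_0$ and $K\geq V^C$.
Every non-empty $\Omega\subseteq\{-1,1\}^V$ is memorised by a non-degenerate RBM that is regularised with at most $K$ patterns and has
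\begin{equation}\label{eq:upper}
H\leq\frac{C\,|\Omega|}{\min(\log K,V)}+V^C
\end{equation}
hidden neurons.
From any initial configuration, its visible layer reaches an element of $\Omega$ within $V+1$ sweeps, and stays there.
\end{theorem}
\begin{proof}
Write $M=|\Omega|$ and $d=\lceil66V/\log K\rceil$.
For large $V$ we have $d\leq V/400$.
Moreover, $d/V\leq67/\min(\log K,V)$ and $2^{33V/d}\leq\sqrt K$.

If the signs $\gamma_j$ are uniformly random, each element of $\Omega$ becomes a uniformly random bit string.
By Hoeffding's inequality, it fails to be balanced with probability at most $Ve^{-\lambda/32}\leq1/V$.
Fix signs for which at most $M/V$ elements are not balanced, and regard $\Omega$ as a subset of $\{0,1\}^V$.

For a subcube $\tau$, apply Property~\ref{prop:accept} to $\Omega\cap\tau$, and then Property~\ref{prop:gate}.
Call the result the module of $\tau$.
Choose an absolute constant $c$ such that $V^c$ bounds the additive term $V^{O(1)}$ in its size, together with $V+1$ further units to be added below.
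Starting from the whole cube, split any subcube that contains more than $V^{c+2}$ elements of $\Omega$ along its first free coordinate.
At each of the $V$ depths, at most $M/V^{c+2}$ subcubes are split.
We end with a partition into at most $1+M/V^{c+1}$ subcubes.
Their modules have height $\sqrt K\,V^{O(1)}$, and their total size, including the further units, is $O(Md/V)+V^c$.
This will give Eq.~\eqref{eq:upper}.

Each of these modules has size $V^{O(1)}$, so some odd integer $\kappa\leq\sqrt K\,V^{O(1)}$ exceeds the absolute values of all their fields.
To each module add the $V$ units $(\kappa\bm e_i,\kappa/2)$ and the bias $-\kappa\bm1$.
This adds $\kappa(\bm x-\bm1)$ to its field.
The entries with $x_j=1$ are unchanged, those with $x_j=0$ become negative, and all are smaller than $2\kappa$ in absolute value.

It remains to deal with $\bm x=\bm0$, which passes every test.
Choose $\bm x^*\in\Omega$ that is minimal in the coordinatewise order.
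To each module add one unit with threshold $-\frac12$, with weight $3\kappa$ where $x^*_j=1$ and weight $-3V\kappa$ where $x^*_j=0$.
This unit is on exactly when $\bm x\leq\bm x^*$.
It then makes the field of the module positive where $x^*_j=1$ and negative where $x^*_j=0$.

Add all the modules, and let $(\bm w_\alpha,\theta_\alpha)$ and $\bm b$ be the units and bias of the sum.
With hidden bits $\tilde h_\alpha=(1+h_\alpha)/2$, define
\begin{equation}\label{eq:final}
E=-\sum_\alpha\tilde h_\alpha(\bm w_\alpha\cdot\bm x-\theta_\alpha)-\bigl(\bm b+\tfrac12\bm1\bigr)\cdot\bm x .
\end{equation}
Every flip changes $E$ by an element of $\Z+\frac12$, so the machine is non-degenerate.
At a local minimum, $\tilde h_\alpha=1$ exactly when unit $\alpha$ is on.
A sweep sets bit $j$ to $1$ exactly when the total field satisfies $g_j(\bm x)\geq0$.
Hence $\bm x$ is the visible part of a local minimum exactly when a sweep leaves it unchanged.

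If $\bm x\leq\bm x^*$, a sweep sends $\bm x$ to $\bm x^*$, which is the only element of $\Omega$ in that subcube.
Otherwise $\bm x\neq\bm0$, and a sweep keeps all its zeros.
On the bits equal to $1$, only the module of the subcube $\tau\ni\bm x$ contributes to the field.
By Property~\ref{prop:accept}, all these bits survive if $\bm x\in\Omega$, and at least one is lost if $\bm x\notin\Omega$.
This proves that the machine memorises $\Omega$ and that $V+1$ sweeps suffice.

Finally, we put the weights in regularised form.
Up to an additive constant, Eq.~\eqref{eq:final} has the form of Eq.~\eqref{eq:energy} with $W_{j,\alpha}=\gamma_jw_{\alpha,j}/4$.
Let the integer $L\leq\sqrt K\,V^{O(1)}$ bound all $|w_{\alpha,j}|$.
For each $j$ there are sign vectors $\bm\chi^{j,1},\dots,\bm\chi^{j,2L}\in\{-1,1\}^H$ whose sum has entries $2\gamma_jw_{\alpha,j}$.
Use each $\bm\chi^{j,r}$ as the hidden part of two patterns, with visible parts $\bm1$ and $2\bm e_j-\bm1$.
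These visible parts add up to $2\bm e_j$, so Eq.~\eqref{eq:ra} holds with $A=1/16$.
The number of patterns is $4VL\leq\sqrt K\,V^{O(1)}$, which is at most $K$ if $C$ is large enough.
\end{proof}

The matching lower bound holds for almost all data sets, including those with the symmetry assumed in Ref.~\cite{source}.
\begin{theorem}\label{thm:lower}
Let $V\geq3$, $K\geq1$, $0<\varepsilon<1$ and $1\leq M\leq2^{(1-\varepsilon)V}$.
All but a fraction $2^{1-\varepsilon VM/4}$ of the sets $\Omega$ of size $M$ satisfy both of the following statements.
\begin{enumerate}
\item[(i)] Every RBM that memorises $\Omega$ has $H\geq\varepsilon M/(32V)$.
\item[(ii)] Every RBM that memorises $\Omega$ and is regularised with at most $K$ patterns has $H\geq(\varepsilon M-12V)/(8\log(2K+1))$.
\end{enumerate}
For even $M$, the same holds among the sets with $\Omega=-\Omega$.
\end{theorem}
\begin{proof}
There are $\binom{2^V}M\geq2^{\varepsilon VM}$ sets of size $M$, and $\binom{2^{V-1}}{M/2}\geq2^{\varepsilon VM/2}$ symmetric ones.
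If $H$ is below the bound in (i), then $8V^2H<\varepsilon VM/4$.
If it is below the bound in (ii), then $2VH\log(2K+1)+3V^2<\varepsilon VM/4$.
By Lemma~\ref{lem:count}, each statement fails for at most $2^{\varepsilon VM/4}$ sets.
\end{proof}

When $M\geq V^{C+1}$, the term $V^C$ in Eq.~\eqref{eq:upper} is at most $M/V$, and the term $12V$ in (ii) is negligible for large $V$.
The two theorems therefore prove Eq.~\eqref{eq:law}.

\section{Discussion}\label{sec:discussion}

\subsection{Patterns versus hidden neurons}
Three cases of Eq.~\eqref{eq:law}, all within its range of $M$, can be compared with the choice $H=K=M$ of Ref.~\cite{source}.
With $K=V^C$, the cost is $\Theta(M/\log V)$.
An exponentially large data set can thus be stored with polynomially many patterns and, at the same time, $o(M)$ hidden neurons.
With $K=M$, the cost is $\Theta(M/\log M)$, so the construction of Ref.~\cite{source} is a logarithmic factor away from the best machine with as many patterns.
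With $K=2^V$, the cost is $\Theta(M/V)$, and Theorem~\ref{thm:lower}(i) shows that arbitrary real weights do no better in order of magnitude.

The upper bound holds for all sets, while the lower bound holds for almost all of them.
Consequently, in this range no arrangement of correlations makes a data set harder to memorise than a random one by more than a constant factor.

\subsection{Memorisation versus representation}
Theorem~2 of Ref.~\cite{source} shows that $H=K=M$ also suffices to approximate every probability distribution on a symmetric $\Omega$ arbitrarily well.
No comparable saving is possible for that task, as a standard dimension count~\cite{review} shows.
Fix $H$ and any finite bound on $K$.
The sum in Eq.~\eqref{eq:ra} then takes finitely many integer matrices as values.
For each of them, the visible distribution is a rational function of the $V+H+1$ positive numbers $e^A$, $e^{b_j}$ and $e^{c_\alpha}$.
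Neither a semialgebraic map nor taking the closure increases the dimension of a semialgebraic set~\cite{bcr}.
The distributions on $\Omega$ form a simplex of dimension $M-1$, so approximating all of them requires
\begin{equation}
H\geq M-V-2 .
\end{equation}
For a bounded number of patterns, the representation theorem of Ref.~\cite{source} is therefore optimal among RBMs up to $V+2$ hidden neurons.
Choosing where the minima lie is much cheaper than also choosing their probabilities.

\subsection{Retrieval and sampling}
Started outside $\Omega$, the machine of Ref.~\cite{source} draws uniformly random visible configurations until it meets a stored one, which takes $2^V/M$ sweeps on average.
Ours stops within $V+1$ sweeps.
In neither machine need the final configuration be close to the initial one.

Reference~\cite{source} also restores one undetermined spin in a single sweep, provided that only one completion is stored.
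In our machine that completion can be identified by trying both values, since exactly one of them gives a fixed point.
We make no claim about the dynamics started from the undetermined state itself.

Our patterns serve only to build the weights, and the energies of the minima are not controlled.
The construction therefore does not provide the pattern-guided sampling of Refs.~\cite{rapid,source}.
The lower bounds apply whether or not the patterns are minima.

\section{Summary and outlook}\label{sec:summary}
We have determined, up to a constant factor, how many hidden neurons an RBM with $K$ patterns needs to store an arbitrary set of $M$ configurations without spurious minima.
For large $V$, $K\geq V^C$ and $V^{C+1}\leq M\leq2^{(1-\varepsilon)V}$, the answer is $M/\min(\log K,V)$.
The result is asymptotic: the exponent $C$ given by the proof is large, and we have not tried to reduce it.

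The theorems do not settle the cost for smaller $K$, for smaller $M$, or for $M=2^{V-o(V)}$.
We also do not know whether the same costs can be reached with guaranteed basins of attraction.
Finally, suppose that the $M$ patterns are required to be the minima, as in Ref.~\cite{source}.
For typical symmetric data in the range above, the cost then lies between a constant times $M/\log M$ and $M$.
Closing this gap would show whether that requirement, on which guided sampling rests, costs additional hidden neurons.

\begin{thebibliography}{99}
\bibitem{hopfield} J.~J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{abu} Y.~S. Abu-Mostafa and J.-M. St.~Jacques, Information capacity of the Hopfield model, IEEE Trans. Inf. Theory \textbf{31}, 461 (1985).
\bibitem{gardner} E. Gardner, The space of interactions in neural network models, J. Phys. A \textbf{21}, 257 (1988).
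\bibitem{source} P.~R. Grzybowski, A. Jankiewicz, E. Pi\~nol, D. Cirauqui, D.~H. Grzybowska, P.~M. Petrykowski, M.~\'A. Garc\'ia-March, M. Lewenstein, G. Mu\~noz-Gil, and A. Pozas-Kerstjens, Universal representation by Boltzmann machines with Regularised Axons, arXiv:2310.14395 (2023).
\bibitem{rapid} A. Pozas-Kerstjens \emph{et al.}, Efficient training of energy-based models via spin-glass control, Mach. Learn.: Sci. Technol. \textbf{2}, 025026 (2021).
\bibitem{leroux} N. Le~Roux and Y. Bengio, Representational power of restricted Boltzmann machines and deep belief networks, Neural Comput. \textbf{20}, 1631 (2008).
\bibitem{reinhart1} T. Reinhart and G. De~les~Coves, Universal spin models are universal approximators in machine learning, arXiv:2507.07669 (2025).
\bibitem{montufaray} G. Mont\'ufar and N. Ay, Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines, Neural Comput. \textbf{23}, 1306 (2011).
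\bibitem{montufarrauh} G. Mont\'ufar and J. Rauh, Hierarchical models as marginals of hierarchical models, Int. J. Approx. Reason. \textbf{88}, 531 (2017).
\bibitem{review} G. Mont\'ufar, Restricted Boltzmann machines: Introduction and review, arXiv:1806.07066 (2018).
\bibitem{martens} J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel, On the representational efficiency of restricted Boltzmann machines, in \emph{Advances in Neural Information Processing Systems} 26 (2013).
\bibitem{reinhart2} T. Reinhart and G. De~les~Coves, Going deep, reaching further: What can Boltzmann machines efficiently represent?, arXiv:2610.39731 (2026).
\bibitem{morton} G. Mont\'ufar and J. Morton, When does a mixture of products contain a product of mixtures?, SIAM J. Discrete Math. \textbf{29}, 321 (2015).
\bibitem{chaudhuri} R. Chaudhuri and I. Fiete, Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes, in \emph{Advances in Neural Information Processing Systems} 32 (2019).
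\bibitem{kafraj} M. Shafiei~Kafraj, D. Krotov, and P.~E. Latham, A biologically plausible dense associative memory with exponential capacity, arXiv:2601.00984 (2026).
\bibitem{orponen} P. Orponen, The computational power of discrete Hopfield nets with hidden units, Neural Comput. \textbf{8}, 403 (1996).
\bibitem{chm} Z.~J. Czech, G. Havas, and B.~S. Majewski, An optimal algorithm for generating minimal perfect hash functions, Inf. Process. Lett. \textbf{43}, 257 (1992).
\bibitem{bloomier} B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal, The Bloomier filter: An efficient data structure for static support lookup tables, in \emph{Proc. 15th ACM-SIAM Symposium on Discrete Algorithms} (2004).
\bibitem{cover} T.~M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. \textbf{EC-14}, 326 (1965).
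\bibitem{kane} D.~M. Kane and R. Williams, Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits, arXiv:1511.07860 (2015).
\bibitem{baldi} P. Baldi and R. Vershynin, The capacity of feedforward neural networks, arXiv:1901.00434 (2019).
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry} (Springer, 1998), Sec.~2.8.
\end{thebibliography}

\end{document}
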